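# Feature Selection for a $k$-Sparse Optimal Value Function Takes $d^{\Theta(k)}$ Samples in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized methods for Markov decision processes aim to find a few useful features in a large dictionary from few samples. We study how many samples this takes when the only known structure is that the optimal value function combines a constant with $k$ of $d$ features. For every fixed $k\ge3$, any planner needs $\Omega(d^{\lceil k/2\rceil})$ samples in the worst case. This holds with exact samples at freely chosen states, known transitions, weights of $L_1$ norm at most one, and horizon $O(k\log d)$. The number of actions is $k^{O(k)}$, independent of $d$. We also show that the $d^k$ cost of testing every subset can be beaten. A computationally inefficient elimination method uses $d^{\lceil 4k/3\rceil/2+o(1)}$ exact samples when $k$ is fixed and the other problem parameters are $d^{o(1)}$. The exponents agree at $k=3$. Finally, if the samples cover an optimal policy and the features are well conditioned, regularized approximate linear programming recovers the weights exactly from a number of states proportional to $k\log d$.

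## 1 Introduction

Linear value function approximation makes large Markov decision processes (MDPs) manageable, but only after good features have been found. A natural remedy is to supply a large dictionary and let the algorithm choose. Petrik et al. (2010) proposed $L_1$-regularized approximate linear programming (RALP) for this purpose. Their error bounds do not grow with the dictionary, provided that the sampled constraints nearly imply the missing ones. They asked for better bounds to guide the sampling, and for conditions that make the solution sparse.

Behind both requests lies a basic question. If $k$ of the $d$ features represent the optimal value function, how many samples do the other $d-k$ features cost? In regression, about $k\log d$ samples suffice (Candès & Tao, 2007). A planner, however, observes rewards and transitions instead of values, and it must decide where to look.

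We show that for planning the worst-case cost is $d^{\Theta(k)}$. For fixed $k\ge3$, the exponent lies between $\lceil k/2\rceil$ and $\lceil4k/3\rceil/2$. The lower bound applies to every algorithm and every adaptive sampling rule. It holds even when the features are independent random signs under the initial distribution, which is the ideal design for sparse regression. The hard problems have $k^{O(k)}$ actions and horizon $O(k\log d)$. At that horizon, $(k\log d)^{O(k)}$ samples suffice once the relevant features are named, so the cost comes from selection itself.

Sample bounds logarithmic in $d$ are known for sparse linear MDPs, where the transitions also have a sparse representation (Hao et al., 2021a; Golowich et al., 2024). When only the optimal action-value function is sparse, Du et al. (2024) eliminate candidates from a net over all supports, at a cost of order $d^k$. To our knowledge, earlier lower bounds for exactly representable values are linear in $d$ (Hao et al., 2021b), or exponential in a power of the number of relevant features (Weisz et al., 2021a; 2022). They leave room for a sample complexity of $f(k)\,d$ times a polynomial in the horizon and the number of actions. Our lower bound excludes this, even with any fixed power of $d$ in place of $d$.

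Section 2 defines the problem and Section 3 recalls RALP. Section 4 states the lower bound, the upper bound, and an exact recovery guarantee for RALP under coverage. Section 5 discusses related work and open questions. The proofs are in the appendices.

## 2 Framework and Notation

An MDP is a tuple $(\mathcal S,\mathcal A,P,r,\gamma)$ with finite state and action sets. We write $A=|\mathcal A|$ and call $H=1/(1-\gamma)$ the *horizon*. No bound depends on $|\mathcal S|$. The expected value of $v$ after taking action $a$ in state $s$ is $P_av(s)$. The Bellman operator is
$$Lv(s)=\max_a\,\{r(s,a)+\gamma P_av(s)\},$$
and the optimal value function $v^*$ is its unique fixed point. A policy is *greedy* for $v$ if it attains this maximum in every state.

Given an initial distribution $\rho$, a policy $\pi$ has *return* $\rho^\top v_\pi$ and *loss* $\rho^\top(v^*-v_\pi)$. We write $\|v\|_{1,\rho}=\sum_s\rho(s)|v(s)|$, $[z]_+=\max\{z,0\}$, and $[z]_-=[-z]_+$.

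The columns of the basis matrix $\Phi$ are the constant $\phi_0=1$ and features $\phi_1,\dots,\phi_d:\mathcal S\to[-1,1]$, with $d\ge2$. For $w\in\mathbb R^{d+1}$, let $\bar w=(w_1,\dots,w_d)$.

**Assumption 1 (Sparsity).** There is a vector $w^*$ such that $v^*=\Phi w^*$, $\|w^*\|_1\le\psi$, and $\bar w^*$ has at most $k$ nonzero entries.

The features corresponding to these entries are *relevant*.

**Definition 1.** A *sample* at $(s,a)$ reveals $r(s,a)$ and the distribution $P(s,a,\cdot)$. A *planner* knows $\mathcal S,\mathcal A,\gamma,\rho,\Phi,k$ and $\psi$. It chooses its samples adaptively, may use randomness, and has unlimited computation. Its sample count is the largest number of samples on any run.

These are the samples with expectation of Petrik et al. (2010). They can be used to simulate ordinary transitions, so our lower bound also holds for noisy simulators.

## 3 Regularized Approximate Linear Programming

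Approximate linear programming minimizes $\rho^\top v$ over representable functions that satisfy $v\ge Lv$ (de Farias & Van Roy, 2003). Given sampled states $s_1,\dots,s_N$ and a budget $\beta\ge0$, RALP solves
$$\min_w\ \rho^\top\Phi w\quad\text{s.t.}\quad \Phi w(s_j)\ge L\Phi w(s_j)\ \ (j\le N),\qquad \|\bar w\|_1\le\beta. \tag{1}$$
Each state contributes $A$ linear constraints.

The homotopy method of Petrik et al. (2010) follows the solution as $\beta$ grows. It selects the budget that minimizes the objective plus a bound on the sampling error. When that bound is linear in $\beta$ with slope $\xi$, the selected weights solve
$$\min_w\ \rho^\top\Phi w+\xi\|\bar w\|_1\quad\text{s.t.}\quad \Phi w(s_j)\ge L\Phi w(s_j)\ \ (j\le N). \tag{2}$$
Neither program says which states to sample. The next section shows how much depends on that choice.

## 4 Sampling Bounds

We begin with the main result.

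**Theorem 1 (Lower Bound).** *Let $k\ge3$ be odd, let $q\ge k$ be a prime power, and let $d=kq^n$ with $n\ge1$. There is a family of MDPs that differ only in their rewards and have the following properties.*

- *Rewards lie in $[0,1]$, and Assumption 1 holds with $\psi=1$.*
- *$A=q^{(k+1)/2}$ and $H\le(k+1)(n+2)$.*
- *Under $\rho$, the features $\phi_1,\dots,\phi_d$ are independent and uniform on $\{-1/3,1/3\}$.*

*Fix one of three tasks: (a) find a policy with loss at most $1/5$, (b) estimate $\rho^\top v^*$ within $1/5$, or (c) identify the relevant features. A planner that solves the task with probability at least $2/3$ on every member of the family needs at least*
$$\tfrac13\,(d/k)^{(k+1)/2}$$
*samples.*

The proof is in Appendix A.1. The relevant features form a secret Reed–Solomon codeword. The agent repeatedly spells out a guess of this codeword, and only a completely correct guess can earn a reward.

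The obstacle is that a wrong guess may contain some relevant features. Since $v^*$ is a sum over features, such a guess must receive partial credit. Paying that credit as a reward would reveal the features one at a time. We pay it instead as a better chance to guess again. The transitions do not depend on the secret, so the agent itself must report the credit that it is owed. It reports a short hash of the secret, which keeps the action set independent of $d$. A false report spoils more than half of the relevant features in the next guess, and this makes honesty optimal.

The lower bound is about the square root of the number of supports. The next result shows that it cannot be raised to the number of supports.

**Theorem 2 (Upper Bound).** *Suppose that Assumption 1 holds with $k\ge1$ and $\psi\ge1$, and let $\epsilon,\delta\in(0,1)$. There is a planner that uses at most*
$$A\;d^{\lceil4k/3\rceil/2}\,\Big(\frac{2k\psi H}{\epsilon}\Big)^{O(k)}\ln^2\frac{2d}{\delta}$$
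*samples. With probability at least $1-\delta$, it returns a function $v$ with $|\rho^\top(v-v^*)|\le\epsilon$ whose greedy policy, under a fixed tie-breaking rule, has loss at most $\epsilon$. It samples only states reached by simulation from $\rho$.*

The method and its proof are in Appendix B. If two candidate value functions differ, their difference alone tells us how to reach a state at which one of them violates the Bellman equation. In a large collection of sparse candidates, many pairs have the same difference. A single state then refutes a member of every such pair.

**Corollary 3.** *Fix $k\ge3$. Consider MDPs that satisfy Assumption 1 with $\psi=1$, have at most $(2k)^{\lceil k/2\rceil}$ actions, and have $H\le(k+1)(2+\log_2d)$. Let $N(d)$ be the worst-case number of samples needed to achieve loss at most $1/5$ with probability $2/3$. As $d\to\infty$,*
$$\Omega\big(d^{\lceil k/2\rceil}\big)\ \le\ N(d)\ \le\ d^{\lceil4k/3\rceil/2}(\log d)^{O(k)}.$$
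*In particular, $N(d)=d^{2+o(1)}$ for $k=3$.*

If the relevant features are known, Theorem 2 applies with a dictionary of size $k$. The cost for the same class then falls to $(k\log d)^{O(k)}$.

Two further assumptions restore the behavior familiar from regression.

**Assumption 2 (Coverage).** The states $s_j$ are drawn independently from a distribution $\nu$. For some optimal policy $\pi^*$, the distribution $\mu^\top=(1-\gamma)\rho^\top(I-\gamma P_{\pi^*})^{-1}$ satisfies $\mu\le C\nu$.

**Assumption 3 (Conditioning).** Let $J$ be the support of $\bar w^*$. There is $\kappa>0$ such that $\|\Phi h\|_{1,\rho}\ge\kappa\|\bar h\|_2$ whenever $\|\bar h_{J^c}\|_1\le3\|\bar h_J\|_1$.

**Theorem 4 (Exact Recovery).** *Suppose that Assumptions 1–3 hold. Let $\xi=\kappa/(2\sqrt k)$, $\delta\in(0,1)$, and*
$$N\ge(104\,CH/\kappa)^2\,k\ln(2d/\delta).$$
*With probability at least $1-\delta$, the vector $w^*$ is the unique solution of (2). It is then also the unique solution of (1) at $\beta=\|\bar w^*\|_1$.*

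The proof is in Appendix A.2. The problems of Theorem 1 satisfy Assumption 3 with $\kappa=1/(3\sqrt2)$. Indeed, adding a constant to a symmetric random variable cannot reduce its mean absolute value, and $\mathbb E|\sum_ih_i\varepsilon_i|\ge\|\bar h\|_2/\sqrt2$ for independent uniform signs $\varepsilon_i$ (Szarek, 1976).

RALP therefore solves those very problems from $O(k^3\log^3d)$ states drawn from $\mu$. Without access to such a distribution, every method needs on the order of $(d/k)^{(k+1)/2}$ samples. Sparsity, a small $L_1$ norm and good conditioning together cannot replace coverage.

## 5 Conclusion and Related Work

When only $v^*$ is known to be sparse, the worst-case cost of feature selection is a power of $d$ whose exponent grows linearly with $k$. Under coverage and conditioning, one linear program finds the exact sparse solution from a number of states logarithmic in $d$.

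Our lower bound shares its outline with those of Weisz et al. (2021a; 2022), in which an agent repeatedly guesses a secret and each wrong guess reduces its value. The first of these constructions has an action for each possible secret. The second uses few actions but dense polynomial weights. The new requirement here is that each nonzero weight carry about $\frac12\log d$ bits of the secret while the action set stays fixed. Our reporting step meets it by combining random linear fingerprints (Freivalds, 1977) with a polynomial check like that in the Merlin–Arthur protocol of Aaronson & Wigderson (2009).

Eliminating candidates by their Bellman errors is standard (Jiang et al., 2017; Du et al., 2024). The new step in Theorem 2 is to eliminate many pairs through their common difference. The count of such pairs follows Kővári et al. (1954). Our two exponents also govern the sizes of cover-free and union-free set families (Erdős et al., 1982; Frankl & Füredi, 1986).

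Theorem 4 adapts known techniques. It combines sampling from an optimal policy (de Farias & Van Roy, 2004), the cone argument for the Lasso (Bickel et al., 2009), and the one-sided analysis of anchored regression (Bahmani & Romberg, 2019).

We have not determined the exact exponent for $k>3$. The number of actions in Theorem 1 is $k^{\Theta(k)}$ at best, and we do not know whether polynomially many suffice. Some growth is necessary, because TensorPlan uses $\mathrm{poly}((dH/\epsilon)^A)$ samples for bounded weights (Weisz et al., 2021b). Finally, Theorems 2 and 4 assume exact samples and exact representability, and the method of Theorem 2 enumerates all supports in its computation.

## A Proofs

### A.1 Lower Bound

Write $k=2m-1$, so that $m\ge2$, and set
$$R=2m^2,\qquad\theta=R-k,\qquad\lambda=1-\frac1{2m},\qquad\gamma=\lambda^{1/(n+2)}.$$
Direct calculation gives
$$\lambda R=\theta+m-1,\qquad \lambda(\theta+m-1)=\theta-\tfrac12. \tag{3}$$
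Since $1-\lambda\le(n+2)(1-\gamma)$, we have $H\le(k+1)(n+2)$.

**Actions and keys.** Let $\mathbb F$ be the field with $q$ elements, and fix $T\subseteq\mathbb F$ with $|T|=k$. The actions are the $q^m$ polynomials over $\mathbb F$ of degree less than $m$. The nonconstant features are indexed by $\mathcal I=T\times\mathbb F^n$.

A *key* is a tuple $X=(X_1,\dots,X_n)$ of such polynomials. There are $q^{mn}=(d/k)^m$ keys. The support of $X$ is
$$J_X=\{(\tau,X(\tau)):\tau\in T\}\subseteq\mathcal I.$$
Distinct polynomials of degree less than $m$ agree at no more than $m-1$ points. Hence
$$|J_X\cap J_Y|\le m-1\qquad\text{for }X\ne Y. \tag{4}$$

**States.** The process cycles through stages $0,\dots,n+1$.

A state at stage $t\le n$ is a pair $(t,B)$ with $B\subseteq\mathcal I$. We require that there be polynomials $Y_1,\dots,Y_t$ of degree less than $m$ with $y_j=Y_j(\tau)$ for all $(\tau,y)\in B$ and $j\le t$. Thus $B$ is arbitrary at stage $0$, and at stage $n$ it is contained in some $J_Y$.

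A state at stage $n+1$ is a triple $(n+1,B,c)$, where $c\in\mathbb F^n$, $|B|\le m-1$, and $B$ is contained in some $J_Y$.

The initial state is $(0,B)$, with $B$ a uniformly random subset of $\mathcal I$.

**Transitions.** Define $\chi:\mathbb F\to\mathbb R$ by $\chi(0)=1$ and $\chi(z)=-1/(q-1)$ for $z\ne0$. For uniform $c\in\mathbb F^n$,
$$\mathbb E_c\,\chi(c\cdot y-c\cdot y')=\mathbf 1\{y=y'\}. \tag{5}$$
An action $\sigma$ has the following effects.

1. *Guess.* From $(t,B)$ with $t<n$, move to $(t+1,\{(\tau,y)\in B:y_{t+1}=\sigma(\tau)\})$.

2. *Select.* From $(n,B)$, move to $(n+1,B',c)$ with $c$ uniform. Here $B'=\{(\tau,y)\in B:\sigma(\tau)=0\}$ if $\sigma\ne0$, and $B'=\emptyset$ if $\sigma=0$. Since $B$ has at most one element for each $\tau$, the possible sets $B'$ are exactly the subsets of $B$ of size at most $m-1$.

3. *Report.* From $(n+1,B,c)$, define $Z(\sigma)$ and $p(\sigma)$ by
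$$Z(\sigma)=\sum_{(\tau,y)\in B}\chi(c\cdot y-\sigma(\tau)),\qquad\lambda\big(\theta+k\,p(\sigma)\big)=\theta+Z(\sigma). \tag{6}$$
With probability $p(\sigma)$, move to $(0,\{(\tau,y)\in\mathcal I:c\cdot y=\sigma(\tau)\})$. Otherwise move to $(0,\emptyset)$.

In the last step, $|B|\le m-1$ and $q-1\ge2m-2$, so
$$-\tfrac12\le Z(\sigma)\le m-1. \tag{7}$$
By (3), this gives $\lambda\theta\le\theta+Z(\sigma)\le\lambda(\theta+k)$, and therefore $p(\sigma)\in[0,1]$. No transition depends on a key.

**Scores.** For $i=(\tau,y')\in\mathcal I$, define
$$g_i(t,B)=\mathbf 1\{i\in B\}\quad(t\le n),\qquad g_i(n+1,B,c)=\sum_{y:(\tau,y)\in B}\chi(c\cdot y-c\cdot y').$$
The sum has at most one term, so $g_i\in[-1/2,1]$. For a key $X$, let
$$u_X=\theta+\sum_{i\in J_X}g_i.$$

**Lemma 5 (Bellman Equation).** *For every key $X$ and every state $s$ at stage $t$,*
$$\max_\sigma P_\sigma u_X(s)=\begin{cases}u_X(s),&t<n,\\ u_X(s)-\big[\,|B\cap J_X|-m+1\big]_+,&t=n,\\ u_X(s)/\lambda,&t=n+1.\end{cases}$$

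*Proof.* For $t\le n$ we have $u_X(t,B)=\theta+|B\cap J_X|$. When $t<n$, every action replaces $B$ by a subset, and the action $X_{t+1}$ retains all of $B\cap J_X$.

When $t=n$, equation (5) gives $P_\sigma u_X(s)=\theta+|B'\cap J_X|$. The maximum over $\sigma$ is $\theta+\min\{|B\cap J_X|,m-1\}$.

When $t=n+1$, let $\sigma^*=\sum_jc_jX_j$. This is an action, and $u_X(s)=\theta+Z(\sigma^*)$. For any $\sigma$,
$$\lambda P_\sigma u_X(s)=\lambda\Big(\theta+p(\sigma)\,\big|\{\tau\in T:\sigma(\tau)=\sigma^*(\tau)\}\big|\Big).$$
For $\sigma=\sigma^*$, this equals $u_X(s)$ by (6). For $\sigma\ne\sigma^*$, it is at most $\lambda(\theta+m-1)=\theta-1/2$ by (3), and hence at most $u_X(s)$ by (7). ∎

**Rewards.** Let $\mathcal M_X$ be the MDP whose reward at $(n,B)$, for every action, is
$$r_X(n,B)=\frac{\gamma^{-n}}{2R}\big[\,|B\cap J_X|-m+1\big]_+,$$
and whose reward is zero at all other stages. These rewards lie between $0$ and $\gamma^{-n}m/(2R)\le1$.

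Define $v_X(s)=\gamma^{-t}u_X(s)/(2R)$ at stage $t$. Lemma 5 and $\lambda=\gamma^{n+2}$ give
$$v_X=r_X+\gamma\max_\sigma P_\sigma v_X$$
at every state. Thus $v_X$ is the optimal value function of $\mathcal M_X$. The family consists of all the $\mathcal M_X$ and the MDP $\mathcal M_0$ with zero rewards, for which $v^*=0$.

**Features.** At a state of stage $t$, let
$$\phi_i(s)=\frac23\Big(\gamma^{-t}\Big(\frac\theta k+g_i(s)\Big)-\frac\theta k-\frac12\Big).$$
We have $1\le\gamma^{-t}\le1/\lambda=1+1/k$ and $\theta/k\ge1/2$. The expression in the outer parentheses therefore lies between $-1$ and $1/2+R/k^2$. Since $R/k^2\le8/9$, it follows that $|\phi_i|\le1$.

At stage $0$, the feature $\phi_i$ equals $1/3$ if $i\in B$ and $-1/3$ otherwise. This gives the stated distribution under $\rho$. Summing over $J_X$ yields
$$v_X=\frac1{2R}\Big(\theta+\frac k2+\frac32\sum_{i\in J_X}\phi_i\Big).$$
The weights have $L_1$ norm $(R+k)/(2R)\le1$, so Assumption 1 holds. Moreover,
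$$\rho^\top v_X=\frac12-\frac k{4R}\ge\frac{13}{32}>\frac25. \tag{8}$$

**Lemma 6 (Hidden Rewards).** *Each state has nonzero reward in at most one $\mathcal M_X$. Each policy has return greater than $1/5$ in at most two of them.*

*Proof.* At stage $n$ we have $B\subseteq J_Y$ for some $Y$. A nonzero reward requires $|B\cap J_X|\ge m$, which forces $X=Y$ by (4).

A fixed policy has the same trajectory distribution in all the MDPs. It visits stage $n$ at the times $n+j(n+2)$, $j\ge0$. The sum of its returns over all keys is therefore at most
$$\sum_{j\ge0}\lambda^j\frac m{2R}=\frac12.$$
At most two of these nonnegative returns can exceed $1/5$. ∎

*Proof of Theorem 1.* The three listed properties were verified above. Let $Q=(d/k)^m\ge9$ be the number of keys, and consider a planner that takes at most $N$ samples.

Fix its random seed and run it on $\mathcal M_0$. Call a key $X$ *exposed* if this run samples a state with $r_X\ne0$. By Lemma 6, at most $N$ keys are exposed. For any other key, the run on $\mathcal M_X$ receives the same answers and produces the same output.

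For task (a), that output is correct for at most two keys, by (8) and Lemma 6. For task (c), it is correct for at most one key. Averaging over the seed and a uniform key gives $2/3\le(N+2)/Q$, and hence $N\ge Q/3$.

For task (b), a correct estimate is at most $1/5$ on $\mathcal M_0$ and greater than $1/5$ on $\mathcal M_X$. Each key must therefore be exposed with probability at least $1/3$. Summing over the keys gives $N\ge Q/3$. ∎

*Proof of Corollary 3.* Let $k'$ be the largest odd integer not exceeding $k$, so that $(k'+1)/2=\lceil k/2\rceil$. Choose a power of two $q\in[k',2k')$ and the largest $n$ with $k'q^n\le d$. Then $q^n>d/(2k^2)$ and $n\le\log_2d$. Apply Theorem 1 and pad the dictionary with zero features. The upper bound is Theorem 2. ∎

### A.2 Exact Recovery

For $h\in\mathbb R^{d+1}$, let $z_h=(I-\gamma P_{\pi^*})\Phi h$. Set $\alpha=13\sqrt{\ln(2d/\delta)/N}$.

**Lemma 7 (Missing Constraints).** *With probability at least $1-\delta$, every $h$ with $z_h(s_j)\ge0$ for all $j$ satisfies $\mathbb E_\nu[z_h]_-\le\alpha\|\bar h\|_1$.*

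*Proof.* Write $z_h(s)=b+D(s)^\top\bar h$, where $b=(1-\gamma)h_0$ and $\|D(s)\|_\infty\le2$. The claim is immediate when $\bar h=0$. Otherwise, rescale so that $\|\bar h\|_1=1$. If $b>2$, then $[z_h]_-=0$, and $b<-2$ contradicts the sampled inequalities.

It remains to consider the functions $[b+D^\top u]_-$ with $|b|\le2$ and $\|u\|_1\le1$. They take values in $[0,4]$. We apply standard inequalities (Boucheron et al., 2013). By contraction and the maximal inequality for $2d$ Rademacher sums, the Rademacher average of this class is at most
$$\frac2{\sqrt N}+2\sqrt{\frac{2\ln(2d)}N}.$$
By symmetrization and bounded differences, with probability at least $1-\delta$, every true mean exceeds its empirical mean by at most twice this quantity plus $4\sqrt{\ln(1/\delta)/(2N)}$. The total is at most $\alpha$. For the vectors $h$ in the lemma, the empirical mean is zero. ∎

*Proof of Theorem 4.* Work on the event of Lemma 7. The vector $w^*$ is feasible in (2). Let $w$ be any feasible vector whose objective is no larger, and put $h=w-w^*$. Since $v^*$ meets the constraints of $\pi^*$ with equality, $z_h(s_j)\ge0$ for all $j$.

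The matrix $(I-\gamma P_{\pi^*})^{-1}$ is nonnegative. Hence $\rho^\top\Phi h=H\,\mathbb E_\mu z_h$, and
$$\|\Phi h\|_{1,\rho}\le H\,\mathbb E_\mu|z_h|=\rho^\top\Phi h+2H\,\mathbb E_\mu[z_h]_-\le\rho^\top\Phi h+2HC\alpha\|\bar h\|_1.$$
Comparing the two objective values gives $\rho^\top\Phi h\le\xi(\|\bar h_J\|_1-\|\bar h_{J^c}\|_1)$. The choice of $N$ gives $2HC\alpha\le\xi/2$. Therefore
$$\|\Phi h\|_{1,\rho}\le\frac\xi2\big(3\|\bar h_J\|_1-\|\bar h_{J^c}\|_1\big). \tag{9}$$
The right side must be nonnegative, so Assumption 3 applies. It yields
$$\kappa\|\bar h\|_2\le\tfrac32\xi\sqrt k\,\|\bar h\|_2=\tfrac34\kappa\|\bar h\|_2.$$
Thus $\bar h=0$, and (9) then gives $h_0=0$. Any solution of (1) at $\beta=\|\bar w^*\|_1$ does at least as well as $w^*$ in (2), so it also equals $w^*$. ∎

## B Paired Elimination Method

This appendix proves Theorem 2. Set
$$\zeta=\frac\epsilon{4H},\qquad\eta=\frac\zeta{9H},\qquad\ell=\lceil k/3\rceil.$$

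**Candidates.** Consider the multiples of $\eta/(2k+2)$ in $[-\psi,\psi]$. There are $G=O(k\psi H^2/\epsilon)$ of them. A *term* is a nonconstant feature together with one such coefficient. Let $\mathcal X$ be the set of lists of $\ell$ terms. Let $\mathcal Y$ be the set of lists of $k-\ell$ terms together with one such coefficient for $\phi_0$. Write $f_x$ and $f_y$ for the functions that these lists define.

The candidates form a bipartite graph on $\mathcal X$ and $\mathcal Y$. Initially, $(x,y)$ is an edge if the absolute values of its coefficients sum to at most $\psi$. The edge represents $v_{xy}=f_x+f_y$. Since $k-\ell\le(k+\ell)/2=\lceil4k/3\rceil/2$,
$$K:=\max\big\{|\mathcal Y|,\ |\mathcal X|\sqrt{|\mathcal Y|}\big\}\le G^{k+1}d^{\lceil4k/3\rceil/2}. \tag{10}$$

A candidate $v$ is *refuted at $s$* if $|v-Lv|(s)>\eta$. Sampling all $A$ actions at $s$ decides this for every candidate at once.

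Rounding $w^*$ toward zero gives a candidate $v^\circ$ with $\|v^\circ-v^*\|_\infty\le\eta/2$. For any $v$ we have $\|v-Lv\|_\infty\le2\|v-v^*\|_\infty$. Hence $v^\circ$ is never refuted, and every candidate satisfies $\|v-Lv\|_\infty\le4\psi$.

**Lemma 8 (Central Edge).** *Suppose that the graph has $e\ge1$ edges, and let $b=e/(2K)$. There are an edge $(x,y)$ and a set $U$ of at least $b$ neighbors of $y$ such that every $x'\in U$ has at least $b$ common neighbors with $x$. The set $U$ may contain $x$.*

*Proof.* If $e\le2K$, take any edge and $U=\{x\}$.

Otherwise, count the triples $(x,y,x')$ for which $(x,y)$ and $(x',y)$ are both edges. By Cauchy–Schwarz, there are at least $e^2/|\mathcal Y|$ of them. The number in which $x$ and $x'$ have fewer than $b$ common neighbors is at most
$$|\mathcal X|^2b\le\frac{eK}{2|\mathcal Y|}\le\frac{e^2}{2|\mathcal Y|}.$$
Some edge $(x,y)$ therefore begins at least $e/(2|\mathcal Y|)\ge b$ of the remaining triples. ∎

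For a function $h$ on the states, define
$$\Gamma_h(s)=\gamma\max_a|P_ah(s)|,\qquad\Delta_h(s)=\big[\,|h(s)|-\Gamma_h(s)\big]_+.$$
Let $\pi_h$ choose an action that attains the maximum in $\Gamma_h$.

**Lemma 9 (Differences Persist).** *Let $h=v-v'$. For every state $s$,*
$$\Delta_h(s)\le\big|(v-Lv)(s)-(v'-Lv')(s)\big|\le|h(s)|+\Gamma_h(s). \tag{11}$$
*Along the trajectory of $\pi_h$ from $s_0=s$,*
$$\max\{|h(s)|,\Gamma_h(s)\}\le\sum_{t\ge0}\gamma^t\,\mathbb E\,\Delta_h(s_t). \tag{12}$$

*Proof.* We have $|Lv-Lv'|\le\Gamma_h$, so (11) follows from the triangle inequality. Along the trajectory,
$$|h(s_t)|\le\Delta_h(s_t)+\Gamma_h(s_t),\qquad\Gamma_h(s_t)\le\gamma\,\mathbb E\big[\,|h(s_{t+1})|\mid s_t\big].$$
Apply these two inequalities alternately, starting from either $|h(s)|$ or $\Gamma_h(s)$. The remainder vanishes because $h$ is bounded. ∎

**Lemma 10 (Search).** *Let $\omega:\mathcal S\to[0,4\psi]$ and $\vartheta\ge\eta$. Suppose that a policy and a starting distribution satisfy $\sum_t\gamma^t\,\mathbb E\,\omega(s_t)\ge2H\vartheta$. With probability at least $\eta/(8\psi)$, one of the first $\lceil H\ln(8\psi/\eta)\rceil$ states of a trajectory has $\omega>\vartheta$.*

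*Proof.* Let $p$ be this probability. The initial segment contributes at most $H\vartheta+4\psi Hp$ to the sum. The rest contributes at most $H\eta/2\le H\vartheta/2$. Thus $p\ge\vartheta/(8\psi)\ge\eta/(8\psi)$. ∎

Let $N_0=\lceil2+8\psi/\epsilon+2K\ln(|\mathcal X||\mathcal Y|)\rceil$. A *search* simulates $\lceil(8\psi/\eta)\ln(2N_0/\delta)\rceil$ independent trajectories of the length in Lemma 10, and samples every action at every visited state. It *fails* if the hypothesis of the lemma holds but no state with $\omega>\vartheta$ is found. Conditional on the past, a search fails with probability at most $\delta/(2N_0)$.

**Algorithm.** Repeat the following round until no edges remain, for at most $N_0$ rounds.

1. Choose $(x,y)$ and $U$ by Lemma 8, and let $v=v_{xy}$.
2. Search from $\rho$, under the greedy policy of $v$, for a state $s$ with $[v-Lv]_+(s)>\zeta$. If none is found, record $v$, delete all candidates $v'$ with $\rho^\top v'\le\rho^\top v+\epsilon/4$, and end the round.
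3. Delete all candidates refuted at $s$. If these include $(x',y)$ for every $x'\in U$, end the round.
4. Otherwise, choose $x'\in U$ such that $(x',y)$ is not refuted at $s$, and put $h=f_x-f_{x'}$. Search from $s$, under $\pi_h$, for a state with $\Delta_h>2\eta$. Delete all candidates refuted there.

Return the last recorded candidate.

*Proof of Theorem 2.* There are at most $2N_0$ searches, so with probability at least $1-\delta$ none fails. Assume this event.

*Progress.* Consider a round that starts with $e$ edges and records nothing. We show that it deletes at least $b=e/(2K)$ edges. If it ends in step 3, this holds because $|U|\ge b$.

Otherwise, the Bellman residuals of $v_{xy}$ and $v_{x'y}$ at $s$ differ by more than $\zeta-\eta$. By (11) and (12),
$$\sum_t\gamma^t\,\mathbb E\,\Delta_h(s_t)\ge\frac{\zeta-\eta}2\ge4H\eta.$$
Also $\Delta_h\le2\psi$. Lemma 10 applies with $\vartheta=2\eta$, so step 4 finds a state with $\Delta_h>2\eta$.

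Let $y'$ be any common neighbor of $x$ and $x'$ at the start of the round. Then $v_{xy'}-v_{x'y'}=h$. By (11), at least one of these two candidates is refuted at the state just found. There are at least $b$ such neighbors, and they give distinct edges.

*Termination.* Each round without a record multiplies the number of edges by at most $1-1/(2K)$. There are thus at most $1+2K\ln(|\mathcal X||\mathcal Y|)$ such rounds. The recorded values $\rho^\top v$ lie in $[-\psi,\psi]$ and increase by more than $\epsilon/4$ each time, so there are at most $1+8\psi/\epsilon$ records. The graph is therefore empty within $N_0$ rounds.

*Accuracy.* Since $v^\circ$ is never refuted, it is deleted in step 2. The last recorded candidate $v$ therefore satisfies
$$\rho^\top v\ge\rho^\top v^\circ-\epsilon/4\ge\rho^\top v^*-\epsilon/2.$$
Let $\pi$ be its greedy policy. The search for $v$ found nothing and did not fail, so
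$$\rho^\top v-\rho^\top v_\pi=\sum_t\gamma^t\,\mathbb E\,(v-Lv)(s_t)<2H\zeta=\epsilon/2.$$
These two inequalities and $v_\pi\le v^*$ give both guarantees.

*Sample count.* The method takes at most
$$2N_0\,A\,\Big\lceil\frac{8\psi}\eta\ln\frac{2N_0}\delta\Big\rceil\Big\lceil H\ln\frac{8\psi}\eta\Big\rceil$$
samples. Substituting (10) and $\eta=\epsilon/(36H^2)$ gives the stated bound. ∎
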